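# Cases of optimality of the disk for longest minimal length partitions with any number of cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogosel and Oudet conjectured that, at fixed area, the disk maximizes the length of the shortest partition into $n$ cells with prescribed area fractions. For every $n\ge3$ we prove this among all planar convex sets, with uniqueness, for a nonempty open set of fractions having two nearly equal cells and $n-2$ small ones. We also prove a quantitative local form of the conjecture, among arbitrary open sets containing a disk of almost full area. It holds for all fractions when $n\le3$. For any $n$, it holds for almost all fractions for which the disk has a minimal partition with connected cells. The proofs combine a weighted average over rotations with the Möbius invariance of planar foams.

## 1 Introduction

Pólya [14] asked which planar convex set of given area is the hardest to cut into two halves. It was shown in [7] that the disk is the only such set. In [3] Bogosel and Oudet extend the question to any number of cells.

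Let $\Delta_n=\{\mathbf c\in(0,1)^n:\sum c_l=1\}$. For an open set $\Omega\subset\mathbb R^2=\mathbb C$ of finite area and $\mathbf c\in\Delta_n$, put
$$L(\Omega,\mathbf c)=\inf\Big\{\frac12\sum_{l=1}^n\operatorname{Per}_\Omega(\omega_l):(\omega_l)\text{ partition of }\Omega,\ |\omega_l|=c_l|\Omega|\Big\}.$$
This is half of the quantity $PI(\Omega,\mathbf c)$ of [3]. Write $D_r$ for the disk of radius $r$ centered at $0$, and $D=D_1$. In the plane, the conjecture drawn in [3] from numerical experiments is
$$L(\Omega,\mathbf c)\le L(D,\mathbf c)\qquad\text{whenever }|\Omega|=\pi.\tag{1}$$

Apart from [7], the closest results are the following:

- For two cells, small fractions are treated in [1].
- Also for two cells, a class of domains with two symmetry axes and one-parameter perturbations of the disk are treated in [15].
- For any $n$, the existence of a convex maximizer is proved in [3]. The minimal partitions of the disk into three cells are determined in [4].

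To our knowledge, no case of (1) with $n\ge3$ has been published, even near the disk. Let $\mathcal U_n$ be the set of $\mathbf c\in\Delta_n$ such that (1) holds strictly for every convex $\Omega$ which is not a disk. The theorem of [7] says that $(\frac12,\frac12)\in\mathcal U_2$.

**Theorem 1.1.** *For every $n\ge3$ the set $\mathcal U_n$ has interior points arbitrarily close to $(\frac12,\frac12,0,\dots,0)$. The set $\mathcal U_3$ contains every $\mathbf c\in\Delta_3$ close enough to $(\frac12,\frac12,0)$.*

We say that the disk is *locally optimal* for $\mathbf c$ if there are $\delta,\gamma>0$ such that
$$L(\Omega,\mathbf c)\le L(D,\mathbf c)-\gamma\inf_{x\in\mathbb R^2}|\Omega\,\triangle\,(D+x)|^2\tag{2}$$
for every open set $\Omega$ of area $\pi$ containing a disk of radius $1-\delta$. No convexity, regularity or boundedness is required of $\Omega$.

**Theorem 1.2.** *For $n=2$ and $n=3$ the disk is locally optimal for every $\mathbf c\in\Delta_n$.*

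Let $\mathcal C_n$ be the set of $\mathbf c\in\Delta_n$ for which $D$ has a minimal partition with connected cells.

**Theorem 1.3.** *For every $n$ the disk is locally optimal for Lebesgue almost every $\mathbf c\in\mathcal C_n$.*

Whether minimal partitions always have connected cells is a question raised in [4], which we do not settle. The proof of Theorem 1.1 shows that $\mathcal C_n$ has nonempty interior. Some restriction on $\Omega$ is needed in (1), since an annulus can beat the disk (Proposition 6.1).

Several ideas are borrowed. Centering the domain and averaging over rotations goes back to Weinberger [17]. The alternative between a nonzero first variation and a negative averaged second variation appears, for two cells, in [15]. The Möbius invariance of foams is due to Moukarzel [13] and Weaire [16]; see also [6, 10], and [12] for spaces of foams. Section 5 uses a penalization in the spirit of [5] and the area-preserving radial map of [8]. The main new observation is that no Fourier coefficient of order at least two of the shape derivative can vanish along a whole Möbius orbit. This lets us treat minimal partitions that are not known explicitly.

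**Outline and summary of results.** Section 2 collects properties of minimal partitions. Section 3 gives a sufficient condition for local optimality. Section 4 verifies it and proves Theorems 1.2 and 1.3. Section 5 proves Theorem 1.1, and Section 6 deals with domains having a hole.

## 2 Theoretical aspects

### 2.1 Minimal partitions of the disk

On an oriented arc, $\tau$ is the unit tangent, $\nu=i\tau$, and the curvature is defined by $\tau'=\kappa\nu$. We write $x\times y=\det(x,y)$.

A *foam* is a connected finite graph $\Gamma$ embedded in $\overline D$ with the following properties.

- Its edges are circular arcs or segments, and each separates two different faces.
- It meets $\partial D$ only at $N\ge2$ vertices of degree one, called *endpoints*, and does so orthogonally.
- At every other vertex, called a *junction*, three edges meet at $120^\circ$ and their outgoing curvatures add up to zero.

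By the last condition the faces carry pressures, defined up to a common constant, with $\kappa=p_{\rm left}-p_{\rm right}$ on each edge.

We use the following facts from [11] and [4, Proposition 1.2, Theorem 1.7, Lemmas 1.9 and 1.11, Main Theorem]. Minimal partitions of $D$ exist and are bounded by foams, which we call *minimal foams*. (The graph reaches $\partial D$, since otherwise a translation would create a forbidden contact.) Each edge separates different cells, and all faces of the cell $\omega_l$ have the same pressure $p_l$. If $n\ge3$, every face has at least three sides, arcs of $\partial D$ included. A minimal foam is one arc if $n=2$, and consists of three arcs issued from one junction if $n=3$.

**Lemma 2.1.** *Let $g(x)=1-|x|^2$. If a foam is a tree, then $\kappa g=2x\cdot\nu$ on every edge. Equivalently, its edges are geodesic segments of the Poincaré disk.*

*Proof:* The quantity $\kappa g-2x\cdot\nu$ has zero derivative along an edge and vanishes at an endpoint. Its values on the three edges leaving a junction add up to zero. The claim follows by induction from the leaves. $\square$

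### 2.2 Area constraints

Consider a partition of a connected open set into $n$ cells of positive area. The map $X\mapsto(\int_{\omega_l}\operatorname{div}X)_l$ sends the smooth compactly supported fields onto $\{v\in\mathbb R^n:\sum v_l=0\}$. Otherwise a nonconstant combination of the functions $1_{\omega_l}$ would have zero gradient. A *corrector* is a linear right inverse $v\mapsto X_v$ of this map.

By the inverse function theorem, any small change $v$ of the areas is produced by a diffeomorphism $\mathrm{id}+X_{v'}$ with $|v'|\le C|v|$. This is uniform over the partitions which are $L^1$-close to the given one. By compactness of the minimizers, $L(D,\cdot)$ is therefore locally Lipschitz on $\Delta_n$.

For a minimal foam, the map $\mathrm{id}+X$ changes the quantity $\text{length}-\sum p_l|\omega_l|$ by
$$\mathcal Q(X)+O(\|X\|_{C^1}^3),\qquad \mathcal Q(X)=\frac12\int_\Gamma\big((X'\cdot\nu)^2-\kappa\,X\times X'\big)\,ds.$$
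This follows by expanding $|\tau+X'|$ and Green's formula, the linear terms cancelling by stationarity. Hence the areas can be changed by a small vector $v$ at a cost in length of
$$p\cdot v+E(v)+O(|v|^3),\qquad E(v)=\mathcal Q(X_v).\tag{3}$$

### 2.3 Convergence of minimal partitions

**Lemma 2.2.** *Let $\mathbf c\in\Delta_n$ and let $\Gamma_m$ be minimal foams for fractions $\mathbf c^m$. Assume one of the following:*

*(a) $\mathbf c^m\in\Delta_n$ and $\mathbf c^m\to\mathbf c$;*

*(b) $\mathbf c^m\in\Delta_{n+1}$, $\mathbf c^m\to(\mathbf c,0)$, and the areas of the faces of the first $n$ cells are bounded away from zero.*

*Then a subsequence converges to a minimal foam $\Gamma$ for $\mathbf c$ in the following sense. The graph of $\Gamma_m$ is that of $\Gamma$, except that in case (b) some vertices are replaced by shrinking three-sided faces, which form the last cell. All other edges converge smoothly.*

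*Proof:* **Step 1: Bounding the number of edges.** A face $F$ with $|F|\le\pi/2$ has relative perimeter at least $\sqrt{|F|}$. Giving it to a suitable neighboring cell saves a length at least $\sqrt{|F|}/n$. Since $L(D,\cdot)$ is locally Lipschitz, the areas of the faces are bounded below in case (a) too.

Call the faces of the first $n$ cells large, and the others small. Small faces have disjoint closures. Contract each of them to a point in the plane graph $\Gamma_m\cup\partial D$. The resulting graph is connected, has boundedly many faces, and has all degrees at least three. Euler's formula bounds its number of edges, and hence that of $\Gamma_m$.

**Step 2: The limit.** Along a subsequence the graph is fixed, each edge converges to an arc or a point, and the cells converge in $L^1$. Inserting a small disk if needed and using a corrector, we get $\limsup L(D,\mathbf c^m)\le L(D,\mathbf c)$. By lower semicontinuity the limit partition is minimal and the lengths converge. Its foam $\Gamma$ lies in the union of the limit arcs, so these arcs cover $\Gamma$ exactly once and cover nothing else. In particular all sides of small faces shrink to points.

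**Step 3: The vertices.** Let $B$ be a small fixed disk around a limit of vertices. For large $m$ the graph $\Gamma_m\cup\partial D$ crosses $\partial B$ as often as $\Gamma\cup\partial D$ does, that is, two or three times. The contracted graph has no cycle in $B$, since a cycle would enclose a large face. Its part in $B$ is thus a forest with two or three leaves, whose other vertices have degree at least three. It is a single edge in the first case, and has a single inner vertex, of degree three, in the second. $\square$

The pressures of the first $n$ cells can then be normalized so that they converge.

## 3 Shape derivative and averaging

Fix a minimal foam $\Gamma$ with endpoints $z_j=e^{i\theta_j}$, $1\le j\le N$. Let $\kappa_j$ be the curvature at $z_j$ of the edge ending there, oriented outward. Let $W_l$ be the set of angles at which $\omega_l$ touches $\partial D$. For $k\ne0$ put $v^k=(\int_{W_l}e^{ikt}dt)_l$ and
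$$G_k=\sum_jz_j^k-p\cdot v^k=\sum_jz_j^k\Big(1+\frac{\kappa_j}{ik}\Big).\tag{4}$$
The second equality holds because the pressure jumps by $\kappa_j$ at $\theta_j$. The $G_k$ are the Fourier coefficients of the sharp interface version of the shape derivative in [3].

Given a corrector, set $E_k=E(\operatorname{Re}v^k)+E(\operatorname{Im}v^k)$. Then $E_k=O(k^{-2})$. Our condition on $\Gamma$ is:

**(R)** *There is a corrector such that, for every $k\ge2$, either $G_k\ne0$ or $E_k<N/2$.*

For functions of an angle, $\langle\cdot\rangle$ denotes the mean, $\|h\|^2=\langle|h|^2\rangle$ and $\hat h_k=\langle he^{-ik\theta}\rangle$.

**Lemma 3.1.** *Assume (R). There is $\gamma>0$ with the following property. Consider a family of real functions $h\in L^2$, $\psi\in L^1$ and numbers $\mathcal D\ge\frac12\|h\|^2$ with $\mathcal D\to0$. Put*
$$q=h+h^2/2,\qquad V(\theta)=\Big(\int_{W_l}q(\theta+t)\,dt\Big)_l.$$
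*Suppose that $\hat q_0=\hat q_{\pm1}=0$, that $\hat\psi_0=-(N+o(1))\mathcal D$, and that $\hat\psi_k=G_k\hat q_k+o(\sqrt{\mathcal D})$ for each fixed $k\neq0$. Then $\|V\|^2=O(\mathcal D)$, and there is a weight $w$ with $\langle w\rangle=1$ and $\|w-1\|_\infty=O(\sqrt{\mathcal D})$ such that*
$$\big\langle w\,(\psi+E(V))\big\rangle\le-(2\gamma+o(1))\mathcal D.$$

*Proof:* The set $S=\{k:|k|\ge2,\ E_k\ge N/4\}$ is finite. By (R) there are $M>0$ and $0<\gamma\le N/4$ with
$$E_k-M|G_k|^21_S(k)\le N/2-\gamma\qquad(|k|\ge2).$$
Take the real function $w=1-M\sum_{k\in S}G_k\hat q_ke^{ik\theta}$. We have $\hat V_k=\hat q_kv^k$ and $|\hat q_k-\hat h_k|\le\mathcal D$, which gives the bounds on $V$ and $w$. Since $\sum|E_k|<\infty$, Parseval's identity gives
$$\langle w(\psi+E(V))\rangle=-N\mathcal D+\sum_{|k|\ge2}\big(E_k-M|G_k|^21_S(k)\big)|\hat h_k|^2+o(\mathcal D).$$
The sum is at most $(N-2\gamma)\mathcal D$. $\square$

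**Theorem 3.2.** *If some minimal foam for $\mathbf c$ satisfies (R), then the disk is locally optimal for $\mathbf c$.*

*Proof:* Let $|\Omega|=\pi$ and $\Omega\supset D_{1-\delta}$. All estimates are uniform in $\Omega$ as $\delta\to0$.

**Step 1: Choice of the center.** The continuous field $a\mapsto\int_\Omega(x-a)/|x-a|\,dx$ differs by at most $4\pi\delta$ from the same field for $D$, which is $-\pi a+o(|a|)$. By Brouwer's theorem it vanishes somewhere in $D_{8\delta}$. We move the origin to this point, so that now $\Omega\supset D_{1-9\delta}$.

Put $f=1_\Omega-1_D$ and
$$q(t)=\int_0^\infty f(re^{it})\,r\,dr,\qquad q_-(t)=\int_0^1|f(re^{it})|\,r\,dr,\qquad h=\sqrt{1+2q}-1.$$
Then $\hat q_0=\hat q_{\pm1}=0$. Define
$$\mathcal D=-\frac1{2\pi}\int\frac{f}{|x|}\,dx=\frac1{2\pi}\int|f|\,\Big|1-\frac1{|x|}\Big|\,dx\le9\delta.$$
Among subsets of a ray with given $\int r\,dr$, an initial segment is the longest. Thus $\int_0^\infty f\,dr\le h$, and $\mathcal D\ge-\langle h\rangle=\frac12\|h\|^2$. Similarly $\int_0^1|f|(1-r)\,dr\ge q_-^2/2$, so
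$$\|q_-\|^2\le2\mathcal D,\qquad|\Omega\triangle D|=4\pi\langle q_-\rangle\le4\pi\sqrt{2\mathcal D}.\tag{5}$$

**Step 2: Competitors.** Extend $\Gamma$ by radial half-lines from its endpoints, which extends the cells $\omega_l$ to a partition of the plane. Rotate this partition by $\theta$ and restrict it to $\Omega$. The area errors are $U_l(\theta)=\int_{e^{i\theta}\omega_l}f=O(\delta)$. For small $\delta$ the corrector is supported in $D_{1-9\delta}$, so (3) gives
$$L(\Omega,\mathbf c)-L(D,\mathbf c)\le\psi+E(U)+C\delta|U|^2,\qquad\psi(\theta)=\int_{e^{i\theta}\Gamma}f\,ds-p\cdot U(\theta).\tag{6}$$

**Step 3: Averaging.** By orthogonality at the endpoints, in $\{r>1-9\delta\}$ the extended graph consists of $N$ curves with
$$\arg x=\theta_j+O((1-r)_+^2),\qquad ds=\big(1+O((1-r)_+^2)\big)dr.$$
Young's inequality gives $\|U-V\|\le C\delta^2\|q_-\|=o(\sqrt{\mathcal D})$. With $v^0=(|W_l|)_l$, Fubini's theorem gives, for every fixed $k$,
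$$\hat\psi_k=\frac1{2\pi}\int f(x)\,e^{-ik\arg x}\Big(\frac1{|x|}\sum_jz_j^k-p\cdot v^k+O((1-|x|)_+^2)\Big)dx.$$
Since $\int f=0$, we get $\hat\psi_0=-(N+O(\delta))\mathcal D$. For $k\ne0$ we get $\hat\psi_k=G_k\hat q_k+O(\mathcal D)$.

Averaging (6) with the positive weight of Lemma 3.1 yields $L(\Omega,\mathbf c)-L(D,\mathbf c)\le-\gamma\mathcal D$ for small $\delta$. Together with (5) this proves (2). $\square$

## 4 Local optimality results

### 4.1 Any number of cells: Möbius transformations

A Möbius automorphism $\phi$ of $D$ preserves angles and generalized circles. It transforms curvatures by
$$\tilde\kappa=(\kappa-\partial_\nu\log|\phi'|)/|\phi'|.$$
The three normals at a junction add up to zero, so $\phi$ maps foams to foams. It need not preserve the equality of the pressures of two faces. This is why connected cells are assumed in Theorem 1.3.

For any foam and any smooth periodic function $\xi$, define
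$$\mathcal G_\Gamma(\xi)=\sum_j\big(\xi'(\theta_j)+\kappa_j\xi(\theta_j)\big).$$
By (4) we have $ikG_k=\mathcal G_\Gamma(e^{ik\theta})$, and this defines $G_k$ for every foam. Write $\phi(e^{i\theta})=e^{i\varphi(\theta)}$. At an endpoint, $\tilde\kappa_j=\kappa_j/\varphi'-\varphi''/\varphi'^2$. Therefore
$$\mathcal G_{\phi\Gamma}(\xi)=\mathcal G_\Gamma\big((\xi\circ\varphi)/\varphi'\big).\tag{7}$$
For $\phi_a(z)=(z-a)/(1-\bar az)$ and $z=e^{i\theta}$, we have
$$(1-|a|^2)\,e^{ik\varphi}/\varphi'=z^{-1}(z-a)^{k+1}(1-\bar az)^{1-k}.\tag{8}$$

**Lemma 4.1.** *For every foam $\Gamma$ and every $k\ge2$, we have $G_k(\phi\Gamma)\ne0$ for almost every automorphism $\phi$.*

*Proof:* The function $\phi\mapsto G_k(\phi\Gamma)$ is real analytic on a connected group. Suppose it vanishes identically, and expand (8) in powers of $a$ and $\bar a$. The coefficient of $a^0\bar a^m$ is $\binom{k+m-2}{m}z^{k+m}$. By (7), it follows that $G_{k+m}(\Gamma)=0$ for all $m\ge0$.

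On the other hand $G_m=\sum_jz_j^m+O(1/m)$ and the $z_j$ are distinct. The Cesàro means of $|G_m|^2$ thus tend to $N>0$, a contradiction. $\square$

Call a foam *nonresonant* if $G_k\ne0$ for all $k\ge2$. A nonresonant minimal foam satisfies (R).

**Proposition 4.2.** *Let $n\ge3$. For almost every $\mathbf c\in\Delta_n$:*

*(i) if $\mathbf c\in\mathcal C_n$, then some minimal foam for $\mathbf c$ is nonresonant;*

*(ii) every minimal foam for $\mathbf c$ which is a tree with $n$ faces is nonresonant.*

*Proof:* **Step 1: The space of foams.** By Euler's formula, foams with $n$ labelled faces have finitely many combinatorial types. Describe a foam of a given type by its vertices and the unit tangents of its edges at these vertices. The foams of that type form a semialgebraic set, on which the automorphism group acts smoothly. Lengths, curvatures and areas are smooth functions of these coordinates.

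Fix an integer $r$ larger than the number of coordinates. The points near which a semialgebraic set is a $C^r$ manifold of maximal dimension form a semialgebraic subset, whose complement has lower dimension [2]. This subset is invariant under the group. Repeating the operation, we split our set into finitely many invariant $C^r$ manifolds $\mathcal S$.

**Step 2: Generic fibers.** Let $\mathcal Z\subset\mathcal S$ be the set of foams that are not nonresonant. By Lemma 4.1 and Fubini's theorem, $\phi^{-1}\mathcal Z$ is a null subset of $\mathcal S$ for almost every $\phi$. Hence $\mathcal Z$ is null.

By Sard's theorem, almost every $\mathbf c$ is a regular value of each area fraction map $\mathcal S\to\Delta_n$. By Fubini's theorem in submersion charts, we may also require that $\mathcal Z$ be null in each fiber $\mathcal S_{\mathbf c}$. Fix such a $\mathbf c$.

On $\mathcal S$ the first variation formula reads $d(\text{length})=\sum p_l\,d|\omega_l|$. The length is thus locally constant on the manifold $\mathcal S_{\mathbf c}$. If $\Gamma\in\mathcal S_{\mathbf c}$ is minimal, so are all nearby elements of $\mathcal S_{\mathbf c}$, and almost all of them are nonresonant. This proves (i).

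**Step 3: Trees.** A tree with $n$ faces has $n-3$ edges joining two junctions. By Lemma 2.1, it is determined up to an automorphism by its type and the hyperbolic lengths of these edges, and it depends smoothly on them. So for trees $\dim\mathcal S\le n$ and $\dim\mathcal S_{\mathbf c}\le1$. The rotations of $\Gamma$ then form a subset of positive measure of $\mathcal S_{\mathbf c}$. As $|G_k|$ is invariant under rotations, (ii) follows. $\square$

Theorem 3.2 and part (i) prove Theorem 1.3 for $n\ge3$. The case $n=2$ is contained in Theorem 1.2.

### 4.2 Two and three cells

*Proof of Theorem 1.2:* By Theorem 3.2 it suffices to check (R). Here $N=n$.

**Step 1: An explicit corrector.** For $X=u\nu+\tilde u\tau$, the integrand in $\mathcal Q$ equals $u'^2-\kappa^2u^2+\kappa(u\tilde u)'$. By Lemma 2.1 we have $g''+\kappa^2g=-2$ along the edges. Let $\mu_j$ be the integral of $g$ over the $j$-th edge.

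For $n=3$, orient the edges away from the junction $y$, and let $\tau_j,\nu_j$ be their frames at $y$. Given $B\in\mathbb R^2$, put $b_j=B\cdot\nu_j$ and
$$X=g\,\big(b_j\nu+(B\cdot\tau_j)\tau\big)\quad\text{on the $j$-th edge.}$$
This field is continuous on $\Gamma$, vanishes at the endpoints, and has flux $b_j\mu_j$ across the $j$-th edge. Every triple $(b_j)$ with zero sum occurs. Integrating by parts and using $\kappa g=2x\cdot\nu$,
$$\mathcal Q(X)=\sum b_j^2\mu_j+g(y)\,(y\times B)\sum b_j=\sum b_j^2\mu_j.$$
Changes of area are differences of consecutive fluxes. So this family of fields gives
$$E_k=\frac1{k^2}\min_{\zeta\in\mathbb C}\sum_{j=1}^3\frac{|z_j^k-\zeta|^2}{\mu_j}.\tag{9}$$
For $n=2$, the fields $bg\nu$ give $E_k=|z_1^k-z_2^k|^2/(k^2\mu_1)$.

These fields can be approximated in $H^1(\Gamma)$ by restrictions of fields in $C_c^\infty(D)$. The fluxes and $\mathcal Q$ are continuous for this convergence, and $|v^k|=O(1/k)$. Hence we may use these values of $E_k$ to check (R).

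If the $j$-th edge has chord $d_j$, we claim that
$$1/\mu_j\le\lambda_j:=(1+d_j)/d_j^2.\tag{10}$$
Follow the edge from its endpoint. When the chord is $t$ and the tangent has turned by $2\alpha$, we have $g=2t\cos\alpha-t^2$ and $dt=\cos\alpha\,ds$. In particular $2\cos\alpha\ge t$. If $\alpha_j$ is the final value of $\alpha$, then
$$\mu_j=d_j^2-\frac{d_j^3}{\sin^3\alpha_j}\int_0^{\alpha_j}\sin^2\alpha\,d\alpha\ \ge\ d_j^2-\frac{d_j^3}{1+2\cos\alpha_j}\ \ge\ \frac{d_j^2}{1+d_j}.$$
The first inequality holds because
$$\frac{d}{d\alpha}\frac{\sin^3\alpha}{1+2\cos\alpha}=\sin^2\alpha\,\Big(1+\frac{1-\cos\alpha}{(1+2\cos\alpha)^2}\Big).$$
Straight edges follow by continuity.

**Step 2: Two cells.** For two endpoints $e^{i(t\pm\beta)}$ with $0<\beta\le\pi/2$, formula (4) gives $G_k=-2e^{ikt}H(\beta)$, where
$$H(\beta)=\frac{\sin k\beta\,\cos\beta}{k\sin\beta}-\cos k\beta=\frac{k^2-1}{k\sin\beta}\int_0^\beta\sin s\,\sin ks\,ds.$$
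Thus $H(\beta)>0$ when $k\beta\le\pi$. If $G_k=0$, then $k\beta>\pi$, so $k\ge3$ and $k\sin\beta\ge3\sqrt3/2$. By (10), $E_k\le3/(k\sin\beta)^2\le4/9<1$. This proves (R) for $n=2$.

**Step 3: Formulas for three cells.** The functional $\mathcal G_\Gamma$ vanishes on trigonometric polynomials of degree at most one. This is clear for a diameter and for three radii, and it follows for any arc and any three-edge foam from Lemma 2.1, (7) and (8).

Subtract from $\mathcal G_\Gamma$ half the sum of the functionals of the three orthogonal arcs joining pairs of endpoints. What remains is a combination of three point evaluations which vanishes on these polynomials, so it is zero. Write the pairs as $e^{i(t_l\pm\beta_l)}$, with $\pi/2\ge\beta_1\ge\beta_2\ge\beta_3>0$. We obtain
$$G_k=-\sum_{l=1}^3e^{ikt_l}H(\beta_l)=\frac12\sum_{j<l}\Big(z_j^k+z_l^k-\frac{z_j+z_l}{k}\,\frac{z_j^k-z_l^k}{z_j-z_l}\Big).\tag{11}$$

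The points $\phi_y(z_j)$ form an equilateral triangle. Put $e_j=|\phi_y(z_j)+y|$ and $\rho=|y|$. Then
$$d_j=\frac{g(y)}{e_j},\qquad|z_j-z_l|=\frac{\sqrt3\,g(y)}{e_je_l},\qquad\sum e_j^2=3(1+\rho^2),\qquad\sum e_j\ge3.$$
It follows that $g(y)^2\sum\lambda_j=\sum e_j^2+g(y)\sum e_j\ge6$. Moreover, for $j\neq l$,
$$e_j+e_l+g(y)\le2\sqrt{1+\rho+\rho^2}+1-\rho^2\le7/2.$$
After squaring, the last inequality is $(\rho^2-\frac34)^2+\frac52(\rho-\frac45)^2+\frac7{80}\ge0$. Set $\Lambda=7/(2\sqrt3)<2.03$. If $|z_j-z_l|=2\sin\beta$, then
$$\frac{\lambda_j\lambda_l|z_j-z_l|^2}{\lambda_1+\lambda_2+\lambda_3}\le\frac{(1+d_j)(1+d_l)}2=\frac12+\frac{\sin\beta}{\sqrt3}\big(e_j+e_l+g(y)\big)\le\frac12+\Lambda\sin\beta.$$
Now use (9), (10) and the identity $\min_\zeta\sum\lambda_j|a_j-\zeta|^2=\sum_{j<l}\lambda_j\lambda_l|a_j-a_l|^2/\sum\lambda_j$. We find
$$E_k\le\sum_{l=1}^3F(\beta_l),\qquad F(\beta)=\Big(\frac12+\Lambda\sin\beta\Big)\Big(\frac{\sin k\beta}{k\sin\beta}\Big)^2.\tag{12}$$
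It remains to show that $G_k=0$ implies $E_k<3/2$.

**Step 4: The cases $k=2,3$.** By (11), $4G_2=\sum_{j<l}(z_j-z_l)^2$, which vanishes only for an equilateral triangle. In that case $y=0$ and $\mu_j=2/3$, so (9) gives $E_2=9/8$.

For $k=3$, rotate so that $z_1z_2z_3=1$, and let $s=z_1+z_2+z_3$. Then $3G_3=2s^3-7|s|^2+9$. If this vanishes, $s^3$ is real, and a further rotation by a cube root of unity makes $s$ real. The equation becomes $(s-3)(2s-3)(s+1)=0$, and the endpoints are $1,e^{\pm it}$ with $2\cos t=s-1$. They are distinct only for $s=3/2$. The three ratios $\sin3\beta_l/(3\sin\beta_l)$ are then $-\frac14,\frac12,\frac12$. Hence $E_3\le\frac9{16}(\frac12+\Lambda)<\frac32$.

**Step 5: The case $k\ge4$.** Put $x=k\beta$. If $x\ge\pi$, then $k\sin\beta\ge2\sqrt2$ and
$$F\le\Big(\frac1{16}+\frac\Lambda{8\sqrt2}\Big)\sin^2x\le\frac14\min(1,x-\pi).$$
If $x\le\pi$, put $u=(\pi-x)/2$. Then $k\sin\beta\ge2\sin(x/2)$, and
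$$F\le\frac12\sin^2u+\frac\Lambda4\sin u\,\sin2u\le\frac89\min(1,u).$$
Here we used $\sin^2u\le\min(1,\frac34u)$ and $\sin u\sin2u\le\min(\frac4{3\sqrt3},u)$.

Let $x_l=k\beta_l$. If $x_2\le\pi$, then $\beta_2,\beta_3\le\pi/4$, and therefore $x_1=x_2+x_3$. There are three cases.

- If $x_2>\pi$, then $E_k\le\frac14+\frac14+\frac89<\frac32$.
- If $x_2\le\pi<x_1$, then $E_k\le\frac14(x_1-\pi)+\frac89(\pi-\frac{x_1}2)\le\frac{4\pi}9<\frac32$.
- If $x_1\le\pi$, we show that $G_k\ne0$.

In the last case all $H(\beta_l)$ are positive, $x_3\le\pi/2$, and (11) gives
$$-\operatorname{Re}(e^{-ikt_1}G_k)=H(\beta_1)+H(\beta_2)\cos x_3+H(\beta_3)\cos x_2.$$
This is positive if $\cos x_2\ge0$. Otherwise it is again positive, because $H(\beta_1)\ge-\cos x_1\ge-\cos x_2$ and $H(\beta_3)<1$. $\square$

## 5 Global results for convex sets

### 5.1 Adding a small cell

**Lemma 5.1.** *For every $\mathbf c\in\Delta_n$ there are $\mathbf c^m\in\Delta_{n+1}$ tending to $(\mathbf c,0)$ with the following property. Every sequence of minimal foams for $\mathbf c^m$ satisfies assumption (b) of Lemma 2.2. Along any convergent subsequence, the last cell is eventually a single face, which shrinks to an endpoint.*

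*Proof:* Merge the last cell of a partition of $D$ into $n+1$ cells with the first one. Since $L(D,\cdot)$ is nonnegative and locally Lipschitz, the length of the partition is at least $L(D,\mathbf c)-K\Pi$, where $\Pi=\sum_{l\le n}\big||\omega_l|-\pi c_l\big|$ and $K$ depends only on $\mathbf c$.

Minimize
$$J=\text{length}+(K+1)\Pi$$
under the single constraint $|\omega_{n+1}|\ge1/m$, and let $\mathbf c^m$ be the fractions of a minimizer. Cutting out a small disk shows that $\min J\le L(D,\mathbf c)+o(1)$. Hence $\Pi\to0$ and $\mathbf c^m\to(\mathbf c,0)$. Every minimal partition for $\mathbf c^m$ also minimizes $J$.

Let $F$ be a face of the first $n$ cells with $|F|\le\pi/2$. Giving it to a neighbor shows that $\sqrt{|F|}/n\le2(K+1)|F|$. This proves assumption (b).

By Lemma 2.2 the last cell consists of shrinking three-sided faces. By the Gauss–Bonnet formula its pressure $P$ tends to $+\infty$. Dilate each of these faces by $P$. The angle conditions leave two possible limits.

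- At a junction, the limit is a Reuleaux triangle of width one. Put $a=a_1=\pi-\sqrt3$.
- At an endpoint, it is a half-lens, bounded by a segment and two unit arcs of angle $\pi/3$. Put $a=a_0=2\pi/3-\sqrt3/2$.

In both cases the face has area $(a+o(1))/(2P^2)$. Removing it and prolonging the incoming edges by segments saves a length $(a+o(1))/P$.

Let $A$ be the sum of the numbers $a$ over all these faces. Remove them all, and insert one half-lens of the same total area at an endpoint. This changes $\Pi$ by $O(P^{-2})$ and the length by $(\sqrt{a_0A}-A+o(1))/P$. Minimality forces $A\le a_0$. Since $a_0<a_1$, there is exactly one face, and it lies at an endpoint. $\square$

### 5.2 Stability of the maximizer

The neighborhood given by Theorem 3.2 may shrink when a cell becomes small. For convex sets we recover uniformity by letting one endpoint slide along the boundary.

**Proposition 5.2.** *Let $\Gamma_m\to\Gamma$ as in Lemma 2.2, either without shrinking faces or with a single one, located at an endpoint. Assume that $\mathbf c\in\mathcal U_n$ and that $\Gamma$ satisfies (R). Then, for large $m$, the disk is the only convex maximizer for $\mathbf c^m$.*

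*Proof:* Suppose that, along a subsequence, there are convex sets $\Omega_m$ of area $\pi$, other than disks, with $L(\Omega_m,\mathbf c^m)\ge L(D,\mathbf c^m)$.

**Step 1: Compactness.** Parallel cuts show that $L(\Omega_m,\mathbf c^m)$ is at most $n$ times the minimal width of $\Omega_m$. The widths are thus bounded below, and the diameters above. Up to translations and a subsequence, $\Omega_m$ converges to a convex set $\Omega$ of area $\pi$.

Dilate a minimal partition of $\Omega$ slightly and restrict it to $\Omega_m$. Insert a small disk if needed, and apply a corrector. This gives
$$L(\Omega,\mathbf c)\ge\limsup L(\Omega_m,\mathbf c^m)\ge L(D,\mathbf c),$$
so $\Omega$ is a disk.

Center $\Omega_m$ as in Theorem 3.2 and let $1+h$ be its radial function. Then $q=h+h^2/2$ satisfies $\hat q_0=\hat q_{\pm1}=0$, and $\mathcal D=-\langle h\rangle=\frac12\|h\|^2>0$. By convexity, $\|h\|_{W^{1,\infty}}\to0$. Comparison with a tangent line gives, for almost every $t$ and all $|\sigma|\le1$,
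$$h(t+\sigma)\le h(t)+\sigma h'(t)+C\sigma^2.\tag{13}$$
Fix a small $\eta>0$. Below, $C$ is independent of $\eta$ and $m$, and $o(1)$ refers to $m\to\infty$ with $\eta$ fixed.

**Step 2: Moving the foam.** For each endpoint $z_j$ of $\Gamma$, let $y_j$ be the corresponding end of a nonshrinking edge of $\Gamma_m$. It lies on $\partial D$, unless it is the junction of the shrinking face. Since $N\ge2$, we may assume $y_1\in\partial D$. Let $t_j=\arg y_j$, and let $\tau_j$ be the outward tangent of the edge at $y_j$. From now on $\kappa_j$ and $p$ refer to $\Gamma_m$ and its first $n$ cells.

For almost every $\theta$ we build a partition of $e^{-i\theta}\Omega_m$. Write
$$h_j=h(\theta+t_j),\qquad h_1'=h'(\theta+t_1),\qquad\sigma=-\eta^2h_1',$$
and put
$$Y_1=\big(1+h(\theta+t_1+\sigma)\big)e^{i\sigma}y_1-y_1,\qquad Y_j=h_jy_j\quad(j\ge2).$$
On the arc of length $\eta$ ending at $y_j$, replace $x$ by $x+\chi Y_j$, where $\chi$ increases linearly in arclength from $0$ to $1$. For small $\eta$ these arcs avoid the support of the corrector of $\Gamma$.

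If there is a shrinking face with junction $y_j$, move it by the map
$$T(re^{it})=r\,(1+h(\Theta))\,e^{i(\Theta-\theta)},\qquad\text{where}\quad\int_{\theta+t_j}^{\Theta}(1+h)^2=t-t_j.$$
This map sends $D$ onto $e^{-i\theta}\Omega_m$, preserves the form $x\times dx$, and satisfies $T(y_j)=y_j+Y_j$. In particular the small cell keeps its area.

All these displacements have Lipschitz constant $o(1)$, and the edges meet one another and the boundary transversally. For large $m$ we therefore obtain a partition of $e^{-i\theta}\Omega_m$.

**Step 3: Lengths and areas.** Let $\Phi_j=\int\chi\,Y_j\cdot\nu\,ds$. On the $j$-th moved arc, $|Y_j\cdot\nu|\le C(\eta|h_j|+|\sigma|)$. Its length increases by at most
$$\int\big(\chi'\,Y_j\cdot\tau+\chi'^2(Y_j\cdot\nu)^2\big)ds\le Y_j\cdot\tau_j-\kappa_j\Phi_j+C(\eta h_j^2+\eta^3h_1'^2).$$
By (13),
$$Y_1\cdot\tau_1\le h_1-\eta^2h_1'^2+C\eta^4h_1'^2.$$

Define $V^m$ as $V$ in Lemma 3.1, with the angles $t_j$ in place of $\theta_j$. Compute areas by $\frac12\oint x\times dx$. Along the $j$-th moved arc this integral changes by $-\Phi_j+\frac12y_j\times Y_j$, and along the two short edges it does not change. The term $\frac12y_j\times Y_j$ vanishes for $j\ge2$. For $j=1$ it equals the area of the sector of angle $\sigma$ swept by the endpoint, up to $O(|\sigma|(|h_1|+|\sigma|))$.

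Up to an error of this size, the area of the cell $l\le n$ thus changes by $V^m_l+\sum\pm\Phi_j$. The sum runs over the moved arcs bounding the cell, with the minus sign when the cell lies on the left.

Restore the areas with the corrector of $\Gamma$. For $\Gamma_m$, formula (3) holds with an additional error $o(|v|^2)$. The terms $\kappa_j\Phi_j$ cancel, because $\kappa_j=p_{\rm left}-p_{\rm right}$. Let $R(\theta)$ be the change in length of the two short edges, or zero if there are none, and set $\psi=\sum_j(y_j\cdot\tau_j)h_j-p\cdot V^m$. For large $m$ we get
$$L(\Omega_m,\mathbf c^m)-L(D,\mathbf c^m)\le\psi+E(V^m)+R-(\eta^2-C\eta^3)h_1'^2+C\eta\Big(|V^m|^2+\sum_jh_j^2\Big).\tag{14}$$

**Step 4: Averaging.** Since $t_j\to\theta_j$ and $y_j\cdot\tau_j\to1$, we have $\|V^m-V\|=o(\|h\|)$, and $\psi$ satisfies the assumptions of Lemma 3.1. Let $w$ be the weight given there.

At a fixed point of a short edge,
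$$|DT\,\tau|-1=\alpha\,h(\Theta)+\alpha'h'(\Theta)+O\big(h(\Theta)^2+h'(\Theta)^2\big),$$
with bounded coefficients $\alpha,\alpha'$ independent of $\theta$. The map $\theta\mapsto\Theta$ is a diffeomorphism of the circle, with derivative
$$\partial_\theta\Theta=\frac{(1+h(\theta+t_j))^2}{(1+h(\Theta))^2}.$$
Hence $\|w-\partial_\theta\Theta\|\le C\|h\|$. Moreover $\langle h'(\Theta)\partial_\theta\Theta\rangle=0$ and $\langle h(\Theta)\partial_\theta\Theta\rangle=-\mathcal D$. It follows that
$$\big|\langle w(|DT\,\tau|-1)\rangle\big|\le C(\|h\|^2+\|h'\|^2).$$
The short edges have length $o(1)$, so $\langle wR\rangle=o(\|h\|^2+\|h'\|^2)$.

Averaging (14) against $w$ now gives
$$0\le-(\gamma-C\eta)\|h\|^2-(\eta^2-C\eta^3)\|h'\|^2+o(\|h\|^2+\|h'\|^2).$$
This is impossible for small $\eta$ and large $m$. $\square$

### 5.3 Induction on the number of cells

*Proof of Theorem 1.1:* Call $\mathbf c\in\mathcal U_n$ *good* if all its minimal foams are trees with $n$ faces which satisfy (R). By Lemma 2.2(a) and Proposition 5.2, a good point is interior to $\mathcal U_n$ and to $\mathcal C_n$. The point $(\frac12,\frac12)$ is good, by [7] and Section 4.2. It is therefore enough to find, for any good $\mathbf c\in\Delta_n$, good points of $\Delta_{n+1}$ arbitrarily close to $(\mathbf c,0)$.

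Take $\mathbf c^m$ from Lemma 5.1. Replacing an endpoint of a tree by a three-sided face along $\partial D$ gives a tree. So for large $m$ all minimal foams for $\mathbf c^m$ are trees with $n+1$ faces. By Lemma 2.2(a), the same holds on a neighborhood of $\mathbf c^m$.

In this neighborhood choose $\tilde{\mathbf c}^m$ within distance $1/m$ of $\mathbf c^m$ and outside the null set of Proposition 4.2. All its minimal foams are nonresonant, and so they satisfy (R). Their cells are connected, so Lemma 2.2(b) applies as $m\to\infty$. There is one shrinking face, and it lies at an endpoint because the foams are trees. The limit foam satisfies (R) because $\mathbf c$ is good. By Proposition 5.2, $\tilde{\mathbf c}^m$ is good for large $m$.

For three cells, every minimal foam is a tree with three faces. Lemma 2.2(b) and Proposition 5.2 thus apply to every sequence tending to $(\frac12,\frac12,0)$. This proves the last assertion. $\square$

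## 6 Remarks on non-convex domains

The inner disk in (2) cannot be replaced by smallness of $|\Omega\triangle D|$, and (1) is false among all smooth connected domains.

**Proposition 6.1.** *Let $\mathbf c=(c,1-c)$ with $0<c<1/2$. For small $r$ the annulus $D\setminus\overline{D_r}$, rescaled to have area $\pi$, violates (1).*

*Proof:* Let $I(v)$ be the least relative perimeter of a subset of $D$ of area $v<\pi/2$. The minimizer is a cap whose closure avoids $0$, bounded by an orthogonal arc of some radius $\rho$ and angle $2\alpha$. We have $I=2\alpha\rho$, $I'=1/\rho$ and $v<\alpha\rho^2$. Hence $I(v)/\sqrt v$ is strictly decreasing. It is thus enough to show that a minimizer $\omega$ of area $v_r=c\pi(1-r^2)$ in the annulus has relative perimeter $P\ge I(v_r)$.

As $r\to0$, these minimizers converge along subsequences to caps of area $c\pi$. So $A(t)=|\omega\cap D_t|$ satisfies $A(t_0)\to0$ for some fixed $t_0>0$. For small $r$ we then have $A'\le\frac14\sqrt{\pi A}$ on a subset of positive measure of $(t_0/2,t_0)$. Take $t$ in this subset for which the usual slicing formulas hold.

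Let $P_t$ be the perimeter of $\omega$ in $D_t\setminus\overline{D_r}$. The divergence theorem for $x/|x|$ shows that at most half of the perimeter of $\omega\cap D_t$ lies on $\partial D_r$. By the isoperimetric inequality, $P_t+A'\ge\sqrt{\pi A}$. Using $\omega\setminus D_t$ as a competitor in $D$,
$$I(v_r-A)\le P-P_t+A'\le P-\tfrac12\sqrt{\pi A}.$$
Since $I$ is locally Lipschitz and $A$ is small, $P\ge I(v_r)$. $\square$

## 7 Conclusions

In the plane, the conjecture of [3] holds:

- among all convex sets, for a nonempty open set of fractions, whatever the number of cells;
- near the disk, for all fractions when there are at most three cells;
- near the disk, for any number of cells and almost all fractions in $\mathcal C_n$.

We have not proved the global inequality for all fractions, in particular for three equal cells, and we make no claim in higher dimensions. By Theorem 3.2, local optimality can fail for $\mathbf c$ only if every minimal foam has a vanishing coefficient $G_k$ with $k\ge2$. Formula (4) makes this easy to test on computed partitions.
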